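# The minimum waste in random two-dimensional knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pieces from a list of $m$ oriented rectangles, with independent sides uniform on $(0,1)$, are to be cut from a unit square with minimum waste. Suppose first that each piece is available once. We prove that, with high probability, the minimum waste is $\Theta(1/m)$, both for guillotine and for arbitrary axis-parallel patterns. For every fixed $k\ge2$, the best $k$-stage pattern wastes $(1+o(1))(\ln_k m)/m$, where $\ln_k$ is the $k$-fold logarithm. Moreover, Wang's algorithm finds an optimal guillotine pattern in polynomially many arithmetic operations, with high probability. With unlimited copies, the best strip pattern wastes $m^{-1}(\ln m)^{-1+o(1)}$, and the probability that it is an optimal guillotine pattern tends to zero.

*Keywords:* Two-dimensional knapsack; Cutting stock problems; Guillotine cuts; Probabilistic analysis; Exact algorithms

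## 1. Introduction

When plates of glass, wood or metal are cut into smaller rectangles, the material left over is lost. Methods for this cutting stock problem repeatedly have to fill a single plate as profitably as possible [11]. This is the *Two-Dimensional Knapsack Problem*. We deal with the case where the profit of a piece is its area. The equipment often imposes *guillotine* cuts, and often only a few *stages* of them. The simplest patterns have two stages and consist of parallel strips. One wants to know how much material these restrictions cost.

Fayard and Zissimopoulos [10] computed the best strip pattern, for unlimited copies of the pieces, by four one-dimensional knapsacks. They called this procedure the *0-cut phase* and proved a worst-case ratio of $4/9$. On lists of 10 to 60 uniformly random pieces, however, its average ratio was 0.997, and it was optimal in 75% of the trials. Their analysis leaves open why strips do so well, how much a more complicated pattern could save, and whether strips remain optimal for longer lists.

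Worst-case guarantees have since improved. There is an approximation scheme for area profits [2], and a pseudo-polynomial one for guillotine patterns [13]. These results concern a fixed relative error, whereas the waste on random lists tends to zero. Probabilistic analyses exist for packing all the pieces into many bins or one long strip [6,12], and for one-dimensional knapsack and subset sum problems [4,14]. We know of no earlier determination of the minimum waste on a single plate.

In this paper we study the random model of [10], with real sizes and $m\to\infty$. When each piece is available once, the following values hold with probability tending to one.

| Patterns | $m\times$ minimum waste |
|---|---|
| two stages (strips) | $(1+o(1))\ln\ln m$ |
| three stages | $(1+o(1))\ln\ln\ln m$ |
| $k$ stages, $k\ge2$ fixed | $(1+o(1))\ln_k m$ |
| guillotine | between $2\ln2-1-o(1)$ and $1+o(1)$ |
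| arbitrary axis-parallel | between $1/256-o(1)$ and $1+o(1)$ |

Thus strips are within a factor $O(\ln\ln m)$ of the least possible waste, and each further stage replaces this factor by its logarithm. Giving up guillotine cuts saves at most a constant factor. In the same model, the bottom-up algorithm of Wang [16] solves the guillotine problem exactly in polynomially many operations, with high probability.

For unlimited copies, we show that the 0-cut phase wastes $m^{-1}(\ln m)^{-1+o(1)}$, and that a third stage saves a further factor of at least $(\ln m)^{1-o(1)}$. We also show that guillotine patterns with $m^{o(1)}$ copies of each piece waste at least $m^{-1-o(1)}$. We do not prove this last bound without the restriction on copies.

The lower bounds rest on two facts. First, all guillotine arrangements of $t$ random pieces are equally likely to fit with a given waste. This adapts a volume computation for Hanner polytopes; see Faifman, Vernicos and Walsh [9]. Second, any packing of $t$ generic pieces can be rearranged to have exactly $t+1$ rectangular holes, whose sizes are unimodular functions of the sizes of the pieces and the plate. Here we use the bilinear identity of Dehn [8] and the segment graphs of Brooks, Smith, Stone and Tutte [5].

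Section 2 defines the model. Section 3 constructs patterns with small waste, and Section 4 gives the lower bounds and the main theorem. Section 5 deals with the exact algorithm and Section 6 with unlimited copies.

## 2. The Random Two-Dimensional Knapsack Problem

The plate is the unit square. The pieces $(l_1,h_1),\dots,(l_m,h_m)$, given by length and height, are independent and uniform on $(0,1)^2$. A *pattern* places some pieces in the plate, parallel to its sides, without rotation and with disjoint interiors. Its *waste* is the uncovered area.

A pattern is *$k$-stage* if it can be cut in $k$ rounds as follows. In each round, every current sub-plate receives any number of parallel edge-to-edge cuts. The direction alternates between rounds, and the first direction is free. At the end, each sub-plate contains at most one piece, which is then trimmed. A pattern is *guillotine* if it is $k$-stage for some $k$.

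When each piece is available once, $W_k$, $W_G$ and $W$ denote the minimum waste over $k$-stage, guillotine and all patterns. Thus $W\le W_G\le W_k$. When copies are unlimited, we write $U_k$ and $U_G$. With its knapsacks solved exactly, the 0-cut phase of [10] has waste $U_2$.

We put $\lambda=\ln m$. We write $\ln_k$ for the $k$-fold logarithm, and $\ln^*m$ for the least $k$ with $\ln_km\le1$. The abbreviation *whp* means with probability tending to one. Throughout, $m$ is sufficiently large.

## 3. The construction

We first find many disjoint strips of length 1, each with very small waste. We then choose some of them whose heights add up to almost exactly 1.

In this section the pieces form a Poisson process of intensity $m'=m-m^{2/3}$ on the unit square. This process has at most $m$ points whp, so it may be regarded as a sub-list of the instance.

Fix $\sigma\in(0,\frac12]$. Let integers $t,n$ and reals $g,\delta$, depending on $m$, satisfy

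$$2\le t\le\lambda^{1/4},\qquad n\ge\lambda,\qquad g\ge2,\qquad 0<\delta\le\lambda/m .$$

Put

$$s=\left\lceil\frac{(1+\sigma)\lambda}{\ln n}\right\rceil=o(\lambda),\qquad D=(1-\sigma)\lambda-(s+2)-g(t-1),$$

and assume that $D\ge\lambda/4$.

### 3.1. Strips generation

An *increasing tree* on $\{1,\dots,t\}$ has root 1, and each $v\ge2$ has a parent $p(v)<v$. The root has depth 0, and we put $p(1)=0$. Fix a family of $R$ such trees, all of depth at most $k-1$.

Choose a tree of the family and real numbers $u_v,\omega_v$ with

$$0\le u_1\le s+2,\quad u_{v+1}\ge u_v+g,\quad u_t\le(1-\sigma)\lambda,\qquad \omega_v\ge0,\quad\sum_v\omega_v\le\delta. \tag{1}$$

Define $a_v=e^{-u_v}$, $\tau_0=1$ and

$$\tau_v=\frac{a_v}{\tau_{p(v)}},\qquad q_v=\tau_{p(v)}-\sum_{c:\,p(c)=v}\tau_c-\frac{\omega_v}{\tau_v}. \tag{2}$$

We also require that

$$\tau_v/\tau_j\notin[\tfrac12,2]\qquad(1\le j<v\le t). \tag{3}$$

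If $v$ has even depth, rectangle $v$ has length $q_v$ and height $\tau_v$. If $v$ has odd depth, it has length $\tau_v$ and height $q_v$. A set of $t$ rectangles obtained in this way is *admissible*, and $u_1$ is its *level*.

**Lemma 1.** (i) *An admissible set fits in a strip of length 1 and height $e^{-u_1}$, with waste at most $\delta$. A pile of such strips is a $k$-stage pattern.*

(ii) *The set determines its tree and all its parameters.*

(iii) *The levels of the admissible sets of pieces form a point process whose intensity, at every point of $[0,s+2]$, is at least*

$$R\,\frac{(m'\delta)^t}{t!}\,\frac{D^{t-1}}{2(t-1)!}. \tag{4}$$

**Proof.** If $c$ is a child of $v$, then $\tau_c=\tau_{p(v)}a_c/a_v$. Hence $m^{\sigma-1}\le a_v\le\tau_v\le1$ for all $v$. The children of $v$ satisfy $\sum_c a_c\le a_v/(e^2-1)$, and $\omega_v=o(a_v)$. Therefore

$$\tfrac12\tau_{p(v)}\le q_v\le\tau_{p(v)}. \tag{5}$$

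(i) Give $v$ a cell with sides $\tau_{p(v)}$ and $\tau_v$. The cell of the root is the strip. By (2), parallel cuts divide the cell of $v$ into the cells of its children, rectangle $v$, and a remainder of area $\omega_v$. A cell of depth $d$ is produced at stage $d+1$, and the cell of a leaf contains only one rectangle.

(ii) By (5), rectangle $v$ has area in $[a_v/2,a_v]$. The numbering is therefore the order of decreasing area, and $\tau_1$ is the height of the first rectangle. Suppose that $\tau_1,\dots,\tau_{v-1}$ are known. By (3), the intervals $[\tau_j/2,\tau_j]$, $1\le j<v$, are disjoint and none contains $\tau_v$. By (5), the one with $j=p(v)$ contains $q_v$. This identifies $p(v)$, $q_v$ and $\tau_v$. The parameters then follow from (2).

(iii) For a fixed tree, the map $u\mapsto(\ln\tau_v)_v$ is triangular with diagonal entries $-1$. For fixed $\tau$ we have $|dq_v|=d\omega_v/\tau_v$. Thus $(u,\omega)\mapsto(\tau,q)$ preserves volume.

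The allowed $\omega$ have volume $\delta^t/t!$. For fixed $u_1$, the vectors $(u_2,\dots,u_t)$ allowed by (1) form a translate of the simplex $\{0\le y_2\le\dots\le y_t\le D'\}$, for some $D'\ge D$. Its volume is $D'^{\,t-1}/(t-1)!$.

When the other coordinates are fixed, condition (3) for a pair $j<v$ excludes an interval of values of $u_v$ of length less than 2. It thus removes a volume at most $2D'^{\,t-2}/(t-2)!$. All pairs together remove a fraction at most $t^3/D=o(1)$. By (ii), no set is counted twice, and (4) follows. □

We use the following case of Theorem 3.1 of Decreusefond, Schulte and Thäle [7]. Consider the $t$-subsets of a Poisson process that have a given measurable property, and attach to each a real number that is a measurable function of the subset. Suppose that the expected number of these subsets is finite. Let $\Delta$ be the expected number of ordered pairs of distinct such subsets that intersect. Then the process of attached numbers is within total variation distance $2\Delta$ of the Poisson process with the same intensity.

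**Lemma 2.** *For the admissible sets of pieces, $\Delta\le m^{-\sigma+o(1)}$. Hence they are pairwise disjoint whp, and their levels are within total variation distance $o(1)$ of a Poisson process with the same intensity.*

**Proof.** The expected number of choices for the first set is at most $t!(m\delta\lambda)^t\le t!\lambda^{2t}$. For the second set, fix its tree, the nonempty proper set $I$ of its shared vertices, and their positions in the first set. There are at most $t!(t+1)^t$ choices. The numbers $\tau_v,q_v$ for $v\in I$ are now fixed.

Describe the other pieces by the coordinates $(\ln\tau_v,\omega_v)\in[-\lambda,0]\times[0,\delta]$. As above, this preserves volume. Some edge of the tree joins a vertex $v\in I$ to a vertex $v'\notin I$. When all the other $\tau_j$ are fixed, (2) and $0\le\omega_v\le\delta$ confine $\tau_{v'}$ to an interval of length $\delta/\tau_v$. The product $\tau_v\tau_{v'}$ equals $a_v$ or $a_{v'}$, so it is at least $m^{\sigma-1}$. Hence $\ln\tau_{v'}$ ranges over a set of measure at most $\delta m^{1-\sigma}\le\lambda m^{-\sigma}$.

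The expected number of completions is thus at most $\lambda^{2t+1}m^{-\sigma}$. Altogether,

$$\Delta\le e^{O(t\ln\lambda)}m^{-\sigma}=m^{-\sigma+o(1)}.\qquad\square$$

### 3.2. Filling the plate

The next lemma is a covering argument for random subset sums, in the spirit of Lueker [14].

**Lemma 3.** *A Poisson process of intensity at least $4n$ on $[0,s+2]$ contains whp $s+1$ points $u$ whose heights $e^{-u}$ have their sum in $[1-\kappa,1]$, where $\kappa=m^{-1-\sigma}$.*

**Proof.** Thin the process to constant intensity $4n$. A unit interval has fewer than $n$ points with probability at most $e^{-n}$. Whp we may therefore take $n$ independent uniform points in each interval between consecutive integers. Group 0 consists of those in $[0,1]$. For $1\le j\le s$, group $j$ consists of those in $[j+1,j+2]$.

A *selection* takes one point from each of the groups $1,\dots,s$. Its total height $S$ is less than $1/4$. Let $\chi$ be the fraction of ordered pairs of selections whose total heights differ by at most $\kappa$.

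Two random selections coincide with probability $n^{-s}\le\kappa$. They first differ in group $j$ with probability at most $n^{1-j}$, and a height in that group has density at most $e^{j+2}$. Hence

$$\mathbb E\chi\le\kappa+\sum_{j\ge1}2\kappa\,e^{j+2}n^{1-j}=O(\kappa).$$

Let $\Omega\subset[0,\frac12]$ be the union of the intervals $[S,S+\kappa]$, and let $f$ be the average of their indicator functions. Then $\int f=\kappa$ and $\int f^2\le\kappa\chi$. The Cauchy–Schwarz inequality gives $|\Omega|\ge\kappa/\chi$. By Markov's inequality, $|\Omega|\ge n^{-1/2}$ whp.

A height $h$ in group 0 has density at least 1 on $[\frac12,1]$. So $1-h\in\Omega$ with probability at least $|\Omega|$, and whp this happens for one of the $n$ heights. Then $S+h\in[1-\kappa,1]$ for some selection. □

Lemmas 1–3 show that, whenever the intensity of the levels is at least $4n$, there is whp a $k$-stage pattern with

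$$\text{waste}\le(s+1)\delta+m^{-1-\sigma}. \tag{6}$$

### 3.3. Dealing with a limited number of stages

It remains to count trees. Let $R_j(t)$ be the number of increasing trees on $t$ vertices with depth at most $j$. For a given $\rho\ge1$, say that *depth $j$ reaches $x$* if some integer $t$ satisfies

$$\ln x\le t\le x^{1/4},\qquad R_j(t)\rho^t/t!\ge3x .$$

**Lemma 4.** *For every $\eta>0$ there is $x_0$ such that the following hold for $x\ge x_0$.*

(i) *If $\rho=(1+\eta)\ln x$, then depth 1 reaches $x$.*

(ii) *If $\rho=1+\eta$, then depth $\lfloor x^{1/4}\rfloor$ reaches $x$.*

(iii) *For any $\rho\ge1$, if depth $j$ reaches $x$, then depth $j+1$ reaches $e^x$.*

**Proof.** We use $t^t/t!\ge e^{t-1}/\sqrt t$.

(i) Take $t=\lceil\ln x\rceil$. Then $R_1(t)=1$ and $\rho^t/t!\ge(1+\eta/2)^tx/(e\sqrt t)\ge3x$.

(ii) Take $t=\lfloor x^{1/4}\rfloor$. All $(t-1)!$ increasing trees qualify, and $\rho^t/t\ge3x$.

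(iii) Let $t$ be a value that works for depth $j$. Put $d=\lceil2x\rceil$ and $t'=dt+1$, so that $x\le t'\le e^{x/4}$. Counting only the trees whose root has $d$ subtrees of size $t$, we get

$$R_{j+1}(t')\ge\frac{(dt)!}{d!\,(t!)^d}\,R_j(t)^d .$$

Consequently,

$$\frac{R_{j+1}(t')\rho^{t'}}{t'!}\ge\frac{(3x)^d}{d!\,t'}\ge\frac{e^{d-1}}{t'\sqrt d}\ge3e^x .\qquad\square$$

**Corollary 1.** *Let $\eta>0$ be fixed.*

(i) *If $k=k(m)\ge2$ and $\ln_km\to\infty$, then $W_k\le(1+\eta)(\ln_km)/m$ whp.*

(ii) *There is an integer $C=C(\eta)$ such that $W_k\le(1+\eta)/m$ whp for $k=\ln^*m+C$.*

**Proof.** We may assume $\eta\le1/4$. Suppose that depth $k-1$ reaches $\lambda$ for some $\rho\in[1,\lambda]$, and let $t$ be the corresponding size. Use all $R=R_{k-1}(t)$ trees, with

$$\sigma=\eta,\qquad g=2,\qquad n=\lceil e^t\rceil,\qquad\delta=\frac{(1+3\eta)t\rho}{m\lambda}.$$

Then $D=(1-\eta-o(1))\lambda$, so $m'\delta D\ge(1+\eta)t\rho$. The quantity (4) is therefore at least

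$$\frac{R\rho^t}{t!}\,(1+\eta)^t\,\frac{t^t}{t!}\,\frac{t}{2\lambda}\ge4n .$$

By (6), $W_k\le(1+3\eta)(1+\eta+o(1))\rho/m$ whp.

For (i), apply Lemma 4(i) to $x=\ln_{k-1}m$, and then apply Lemma 4(iii) $k-2$ times. Depth $k-1$ reaches $\lambda$ with $\rho=(1+\eta)\ln_km$.

For (ii), let $x$ be the last of $\lambda,\ln\lambda,\ln\ln\lambda,\dots$ that is at least $x_0$. Then $x<e^{x_0}$. Apply Lemma 4(ii), and then Lemma 4(iii) at most $\ln^*m$ times. Depth $\ln^*m+O_\eta(1)$ reaches $\lambda$ with $\rho=1+\eta$.

Both claims follow on replacing $\eta$ by a smaller number. □

## 4. Lower bounds on the waste

For $\beta\ge1$ put $J(\beta)=(1+\ln\beta)/\beta$. We shall use repeatedly the inequality

$$\int_0^1\!\!\int_0^1e^{-\beta XY}\,dY\,dX\le\int_0^1\min\Big(1,\frac1{\beta X}\Big)\,dX=J(\beta). \tag{7}$$

In the next lemma, $X$ and $Y$ are to be thought of as the lengths and heights of the holes of a pattern.

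**Lemma 5.** *Let $A,B$ be nonsingular integer matrices of order $t+1$. Consider the pairs $(l,h)\in\mathbb R^t\times\mathbb R^t$ for which $X=A(1,l)$ and $Y=B(1,h)$ lie in $[0,1]^{t+1}$ and satisfy $\sum_jX_jY_j\le\varepsilon$. For every $\beta\ge1$, their volume is at most*

$$(t+1)^2e^{\beta\varepsilon}J(\beta)^{t+1}. \tag{8}$$

**Proof.** Let $V$ be this volume. The points $(x,xl;\,y,yh)$ with $0<x,y\le1$ form a set of volume $V/(t+1)^2$. The map $A\oplus B$ does not decrease volume. It sends this set into

$$\Big\{X,Y\in[0,1]^{t+1}:\sum_jX_jY_j\le\varepsilon\Big\}.$$

Bound the indicator of the latter set by $\exp(\beta\varepsilon-\beta\sum_jX_jY_j)$ and apply (7). □

### 4.1. Guillotine patterns

A *cutting tree* is a rooted tree whose leaves are pieces. Each internal node places its children either side by side or on top of one another. In the first case lengths are added and the largest height is taken. In the second case the roles are exchanged.

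A tree $T$ thus has a bounding box of length $x_T(l)$ and height $y_T(h)$. It *fits* if both are at most 1. Its *inner waste* is $x_Ty_T-\sum_il_ih_i$. Every nonempty guillotine pattern gives a cutting tree that fits.

**Lemma 6.** *Let $T$ be a fixed cutting tree on $t$ independent uniform pieces, and let $\beta\ge1$.*

(i) *The probability that $T$ fits and $1-\sum_il_ih_i\le\varepsilon$ is at most* (8).

(ii) *The probability that $T$ fits with inner waste at most $\varepsilon$ is at most $t\,e^{\beta\varepsilon}J(\beta)^{t-1}$.*

**Proof.** We show that neither probability depends on $T$; compare [9, Lemmas 3.3 and 3.4]. We may assume that $T$ is binary. For a vector $\nu$ of $t$ nonnegative integers, put $N=t+\sum_i\nu_i$ and

$$M_T(\nu)=\int_{l\ge0,\;x_T(l)\le1}l^\nu\,dl\;\cdot\int_{h\ge0,\;y_T(h)\le1}h^\nu\,dh .$$

By homogeneity, replacing the bound 1 by $r$ in either integral multiplies that integral by $r^N$.

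Suppose that $T$ places $T_1$ and $T_2$ side by side, and let $N_1,N_2$ be the corresponding values of $N$. The integral over $h$ is the product of the two smaller integrals. The integral over $l$ is the product of the two smaller integrals, multiplied by

$$\iint_{r_1,r_2\ge0,\;r_1+r_2\le1}N_1N_2\,r_1^{N_1-1}r_2^{N_2-1}\,dr_1\,dr_2=\frac{N_1!\,N_2!}{N!}.$$

The other kind of node is symmetric. Thus $N!\,M_T(\nu)$ is multiplicative at every node, and $M_T(\nu)$ does not depend on $T$.

Now map the region where $T$ fits by

$$(l,h)\mapsto\Big(x,\;y,\;\big(l_ih_i/(xy)\big)_{i\le t}\Big),\qquad x=x_T(l),\quad y=y_T(h).$$

By homogeneity, the image of Lebesgue measure is the product of $t^2(xy)^{t-1}dx\,dy$ and a finite measure on $[0,1]^t$. The moments of the latter are $(N/t)^2M_T(\nu)$, and they determine it. So the image measure does not depend on $T$. Both events in the lemma are determined by the image point.

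We may therefore take for $T$ a single row. For (i), its holes are $l_i\times(1-h_i)$ for $1\le i\le t$, together with $(1-\sum_il_i)\times1$. Lemma 5 applies.

For (ii), choose the tallest piece in $t$ ways, say piece 1. The inner waste is $\sum_{i\ge2}l_i(h_1-h_i)$. Bound the indicator by an exponential as in Lemma 5, and apply (7) to these $t-1$ products. □

### 4.2. Arbitrary patterns

It is known that $2^{O(t)}t!$ combinatorial types suffice to represent all placements of $t$ rectangles [15]. We need types that also control the waste.

A *dissection* is a partition of the plate into finitely many rectangles, called *rooms*. Its *segments* are the maximal horizontal and vertical segments formed by sides of rooms. We break a vertical segment at each point where four rooms meet. The *type* of a dissection records which segment contains each of the four sides of each room.

For dissections with $r$ rooms and no point common to four rooms, the number of types is the $r$-th Baxter number [1,3]. This number is at most $8^{r+1}$.

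**Lemma 7.** *For each $t$ there is a list of at most $128\cdot256^t$ pairs $(A,B)$ of unimodular integer matrices of order $t+1$, with the following property. Suppose that $t$ pieces can be packed in the plate, that $1,l_1,\dots,l_t$ are linearly independent over $\mathbb Q$, and that so are $1,h_1,\dots,h_t$. Then, after renumbering the pieces, some pair of the list satisfies*

$$X=A(1,l)\in[0,1]^{t+1},\quad Y=B(1,h)\in[0,1]^{t+1},\quad\sum_jX_jY_j=1-\sum_il_ih_i .$$

**Proof.** Consider the dissections in which $t$ rooms are translates of the pieces, and call the other rooms *holes*. Such dissections exist, since the empty part of a packing can be divided into rectangles. Take one with the fewest holes.

*Corners.* At each end of an internal segment, two rooms have a corner, and these two corners lie on the same horizontal and the same vertical segment. This pairs off all corners of rooms except the four corners of the plate. If there are $r$ rooms, $n_x$ vertical segments and $n_y$ horizontal segments, then $4r-4=4(n_x+n_y-4)$. Hence

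$$r=n_x+n_y-3. \tag{9}$$

Assign an arbitrary real number $x$ to each vertical segment and $y$ to each horizontal segment. For a room or for the plate, let $\Delta x$ be the value on its right side minus the value on its left side. Define $\Delta y$ likewise. Paired corners contribute with opposite signs, so

$$\sum_{\text{rooms}}\Delta x\,\Delta y=(\Delta x\,\Delta y)_{\text{plate}}. \tag{10}$$

Suppose that the internal segments receive new coordinates for which all rooms have $\Delta x,\Delta y\ge0$. Apply (10) to the indicators of $x>x_0$ and $y>y_0$. It shows that the moved rooms cover almost every point $(x_0,y_0)$ of the plate exactly once, and almost no point outside it. The nondegenerate rooms therefore still form a dissection.

In particular, a small displacement of the vertical segments removes all points common to four rooms without changing the type. The bound $8^{r+1}$ thus holds for all types.

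*Spanning trees.* Form a graph on the vertical segments. Each piece gives an edge between the segments containing its left and right sides, and the plate gives one more edge. A cycle would give a rational relation among $1,l_1,\dots,l_t$, so the graph is a forest.

Suppose that some component does not contain the sides of the plate. A leftmost segment of this component contains the right side of some room. The left side of that room lies outside the component, so the room is a hole. Move the whole component to the left until the length of some hole first becomes zero. The pieces keep their sizes, and we obtain a dissection with fewer holes, a contradiction.

The graph is therefore a tree, and $n_x=t+2$. In the same way $n_y=t+2$. By (9) there are $2t+1$ rooms, of which $t+1$ are holes.

*The matrices.* Since the graph is a tree, we can prescribe arbitrary values $(L,l)\in\mathbb R^{t+1}$ of $\Delta x$ for the plate and the pieces. The values for the holes are then $A(L,l)$, with $A$ an integer matrix. Define $B(H,h)$ similarly. By (10),

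$$\langle A(L,l),B(H,h)\rangle=LH-\sum_il_ih_i$$

holds identically. Hence $A^{\mathsf T}B=\operatorname{diag}(1,-1,\dots,-1)$, and both matrices are unimodular.

Fix an order of the rooms in each type. The pair $(A,B)$ then depends only on the type and on which rooms are pieces. This gives at most $8^{2t+2}\,2^{2t+1}=128\cdot256^t$ pairs. □

### 4.3. The minimum waste

**Theorem 1.** *Let each of the $m$ uniform random pieces be available once, and let $\eta>0$ be fixed.*

(i) *If $k=k(m)\ge2$ and $\ln_km\to\infty$, in particular if $k\ge2$ is fixed, then whp*

$$(1-\eta)\ln_km\le mW_k\le(1+\eta)\ln_km .$$

(ii) *There is an integer $C=C(\eta)$ such that, for $k=\ln^*m+C$, whp*

$$2\ln2-1-\eta\le mW_G\le mW_k\le1+\eta .$$

(iii) *Whp $\;\frac1{256}-\eta\le mW\le1+\eta$.*

**Proof.** The upper bounds follow from Corollary 1. For the lower bounds we may assume $\eta<1$.

Suppose that, in some class, the existence of a pattern with $t$ pieces and waste at most $\varepsilon$ is covered by at most $b_tm^t$ events, each of probability at most (8). For $z\in[1/300,\lambda]$ put

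$$\beta=m(\lambda+2\ln\lambda)/z,\qquad\text{so that}\quad J(\beta)\le z/m. \tag{11}$$

Take $\varepsilon=(1-\eta)z/m$. Then $e^{\beta\varepsilon}\le\lambda^2m^{1-\eta}$, and the minimum waste in the class satisfies

$$\Pr\big(\text{minimum waste}\le(1-\eta)z/m\big)\le\lambda^3m^{-\eta}\sum_{t\ge1}(t+1)^2b_tz^t. \tag{12}$$

As $\eta$ is arbitrary, it suffices to make this tend to zero for suitable $z$.

(i) The cutting tree of a $k$-stage pattern is determined by the first direction and by $k$ nested partitions of its pieces, the last one into singletons. Put $E_0(z)=z$ and $E_{j+1}(z)=\exp(E_j(z))-1$. The exponential generating function of these nested partitions is $E_k$. By Lemma 6(i), we may take $\sum_tb_tz^t=2E_k(z)$.

Let $z=(1-\eta)\ln_km$ and $z'=(1-\eta/2)\ln_km$. The sum in (12) is $O_\eta(E_k(z'))$. For $j<k$, the inequality $E_j(z')\le(1-\eta/2)\ln_{k-j}m$ implies

$$E_{j+1}(z')\le(\ln_{k-j-1}m)^{1-\eta/2}\le(\eta/2)\ln_{k-j-1}m .$$

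This holds uniformly in $j$, because $\ln_km\to\infty$. Since $k\ge2$, induction gives $E_{k-1}(z')\le\eta\lambda/2$. Hence $E_k(z')\le m^{\eta/2}$, and (12) tends to zero.

(ii) Remove nodes with one child from a cutting tree, and merge adjacent nodes of the same kind. We call the result a *reduced* tree. It is determined by the kind of its root and by a leaf-labelled tree in which every internal node has at least two children. The exponential generating function $\Phi$ of the latter trees satisfies

$$\Phi=z+e^\Phi-1-\Phi .$$

For $0\le z\le2\ln2-1$, the right-hand side is an increasing function of $\Phi$ that maps $[0,\ln2]$ into itself. Its iterates from 0 count the trees of bounded depth. Thus $\Phi(2\ln2-1)\le\ln2$. We may take $\sum_tb_tz^t=2\Phi(z)$, and the sum in (12) is finite for every fixed $z<2\ln2-1$.

(iii) The independence hypotheses of Lemma 7 hold almost surely. By Lemmas 5 and 7, we may take $b_t=128\cdot256^t$. The sum in (12) is finite for every fixed $z<1/256$. □

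**Remark.** If $\ln^*m-k\to\infty$, then $\ln_km\to\infty$, and so $mW_k\to\infty$ in probability. Thus $\ln^*m+O(1)$ stages are both necessary and sufficient for a waste of the optimal order.

## 5. On the complexity of Wang's algorithm

Wang's algorithm [16] assembles patterns from the pieces upwards and discards those that already waste too much. We use the following form, with a threshold $\varepsilon$. A *build* is a triple $(I,x,y)$, consisting of a set of pieces and a bounding box. Its inner waste is $xy-\sum_{i\in I}l_ih_i$.

*Step 1.* Start a list with the builds $(\{i\},l_i,h_i)$, $1\le i\le m$.

*Step 2.* For each pair of listed builds $(I,x,y)$ and $(I',x',y')$ with $I\cap I'=\emptyset$, form

$$(I\cup I',\,x+x',\,\max(y,y'))\quad\text{and}\quad(I\cup I',\,\max(x,x'),\,y+y').$$

Add each of these to the list if it is new, fits in the plate and has inner waste at most $\varepsilon$. Continue until all pairs have been examined.

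*Step 3.* Take a listed build whose pieces have the largest total area. If that area is at least $1-\varepsilon$, return the build. Otherwise double $\varepsilon$ and start again.

**Theorem 2.** *Let each piece be available once, and start with $\varepsilon=1.1/m$. The algorithm always returns an optimal guillotine pattern. On $m$ uniform random pieces, whp it lists at most $m^4$ builds and uses $O(m^9)$ arithmetic operations and comparisons.*

**Proof.** The inner waste of a build is at least that of either of its parts. Hence every guillotine pattern with waste at most $\varepsilon$ gives a listed build. This proves correctness. By Theorem 1(ii), the first value of $\varepsilon$ succeeds whp.

Let $N$ be the length of the list for this value. Every listed build comes from a reduced tree that fits with inner waste at most $\varepsilon$. Take $z=0.38<2\ln2-1$, and take $\beta$ as in (11). With $\sum_tb_tz^t=2\Phi(z)$, Lemma 6(ii) gives

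$$\mathbb EN\le m\,e^{\beta\varepsilon}\sum_{t\ge1}t\,b_tz^{t-1}=m^{1+1.1/0.38+o(1)}.$$

Since $1+1.1/0.38<3.9$, we have $N\le m^{3.9}$ whp. If the list is kept in a balanced search tree, each pair costs $O(m\log N)$ operations. The total is $O(N^2m\log N)=O(m^9)$. □

## 6. Performance bounds for unbounded variables

We now allow any number of copies of each piece, as in the experiments of [10].

**Theorem 3.** *For $m$ uniform random pieces with unlimited copies, and every fixed $\eta>0$, whp*

$$\frac1{40\,m\ln m}\le U_2\le\frac1{m(\ln m)^{1-\eta}},\qquad U_G\le U_3\le\frac1{m(\ln m)^{2-\eta}}.$$

**Proof.** *Lower bound.* Let $\varepsilon=1/(40m\lambda)$. Let $P$ be the probability that some pattern of horizontal strips has waste at most $\varepsilon$. By symmetry, it suffices to show that $P\to0$. Different strips may share pieces, so they are not independent. We avoid this difficulty by varying the height of the plate.

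Take a Poisson process of pieces with intensity $4m$. Let $\mathcal H$ be the set of $H\in[\frac12,1]$ for which the plate $1\times H$ has a pattern of horizontal strips with waste at most $\varepsilon$. For fixed $H$, keep the pieces of height at most $H$ and divide their heights by $H$. This gives a Poisson process of intensity at least $2m$ on the unit square, which has at least $m$ points with probability at least $1/2$. Therefore

$$\mathbb E|\mathcal H|\ge P/4. \tag{13}$$

Here a strip is a nonempty multiset of pieces of total length at most 1. Its height is that of its tallest piece, and its waste $\omega$ is that height minus the total area of its pieces. Whp all lengths exceed $m^{-2}$, so we need only consider strips with multiplicities at most $m^2$.

A multiset of strips with total waste at most $\varepsilon$ contributes to $\mathcal H$ an interval of length at most $\varepsilon$. Hence whp

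$$|\mathcal H|\le\varepsilon e^{\beta\varepsilon}\prod_{\text{strips}}(1-e^{-\beta\omega})^{-1}=\varepsilon e^{\beta\varepsilon+Z},\qquad Z=\sum_{b\ge1}\frac1b\sum_{\text{strips}}e^{-b\beta\omega}. \tag{14}$$

Consider a strip with $t$ different pieces and multiplicities $\alpha_i$, in which piece 1 is the tallest. With $x_i=\alpha_il_i$, its waste is

$$\omega=h_1\Big(1-\sum_ix_i\Big)+\sum_{i\ge2}x_i(h_1-h_i).$$

The $2t$ factors in this expression lie in $[0,1]$ and are volume-preserving coordinates for $(x,h)$. The substitution $x_i=\alpha_il_i$ contributes a factor $1/\alpha_i$. Put $\mu=4m\sum_{\alpha\le m^2}1/\alpha\le9m\lambda$. By (7), for every $\beta\ge1$,

$$\mathbb E\sum_{\text{strips}}e^{-\beta\omega}\le\sum_{t\ge1}\frac{t\,(\mu J(\beta))^t}{t!}=\mu J(\beta)\,e^{\mu J(\beta)}.$$

Take $\beta=20m\lambda^2$. Then $\mu J(b\beta)\le(1+\ln b)/b\le1$ for all $b\ge1$, so $\mathbb EZ=O(1)$. Also $\varepsilon e^{\beta\varepsilon}\le m^{-1/2}$. By (14), the bounded variable $|\mathcal H|$ tends to zero in probability. Now (13) gives $P\to0$.

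*Upper bounds.* Assume $\eta\le1$. Let $j=1$ for two stages and $j=2$ for three stages. We use the construction of Section 3 with the single tree of depth 1, and with

$$t=\lceil5/\eta\rceil,\quad c=\frac1{24t},\quad\sigma=\frac12,\quad g=3c\lambda,\quad n=\lceil\lambda\rceil,\quad\delta=\frac{\lambda^{\eta-j-1}}m .$$

Then $D\ge\lambda/4$. Put $K=\lfloor m^c\rfloor$. Rectangle 1 is still a single piece. For $v\ge2$, rectangle $v$ is now an array of $\alpha_v$ columns and $\gamma_v$ rows of the piece $(\tau_v/\alpha_v,\,q_v/\gamma_v)$. We allow $1\le\alpha_v\le K$. We require $\gamma_v=1$ if $j=1$, and allow $1\le\gamma_v\le K$ if $j=2$. A pile of these strips has $j+1$ stages.

We check that the set of $t$ pieces still determines everything.

- Piece $v$ has area in $[a_v/(2K^2),a_v]$, and $e^g\ge K^3$. So the numbering is determined, and with it $\tau_1$.
- The ratio of $\tau_1$ to the height of piece $v$ is $\gamma_v/(1-\omega_v/a_v)$. It lies in $[\gamma_v,\gamma_v+1)$, because $K\delta/a_v=o(1)$. So $\gamma_v$ is determined.
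- Two choices $\alpha\ne\alpha'$ would give $|\sum_{v\ge2}(\tau_v-\tau'_v)|\le\delta/\tau_1$, by (2) at the root. Let $v$ be the first index where they differ, and let $l$ be the length of piece $v$. The term of index $v$ has absolute value at least $l$. The later terms add up to $O(Ke^{-g}l)=o(l)$, and $\delta/\tau_1\le Kl\delta/a_v=o(l)$. This is a contradiction.

The intensity bound (4) may therefore be multiplied by

$$\Big(\sum_{\alpha\le K}\frac1\alpha\Big)^{j(t-1)}\ge(c\lambda)^{j(t-1)}.$$

The intensity is then at least a positive constant times $\lambda^{\eta t-j-1}\ge\lambda^2$, so it exceeds $4n$.

In the proof of Lemma 2, first fix the multipliers of both sets, in at most $K^{4t}\le m^{1/6}$ ways. The shared pieces then fix the corresponding rectangles of the second set. Passing from rectangles to pieces can only decrease volumes. Hence $\Delta\le m^{1/6-1/2+o(1)}\to0$, and (6) holds. Since $s=o(\lambda)$, the waste is at most $\lambda\delta=\lambda^{\eta-j}/m$. □

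**Corollary 2.** *In the model of Theorem 3, the 0-cut phase of [10] has ratio $1-m^{-1}(\ln m)^{-1+o(1)}$ to the best guillotine pattern, whp. The probability that it returns an optimal guillotine pattern tends to zero.*

**Proof.** The ratio is $(1-U_2)/(1-U_G)$. By Theorem 3, $U_G/U_2\to0$ in probability. □

Finally, a guillotine pattern can beat the strips by a power of $m$ only if it repeats some piece a power of $m$ times.

**Theorem 4.** *For every $\eta>0$ there is $c>0$ such that, for $m$ uniform random pieces, whp every guillotine pattern with at most $m^c$ copies of each piece has waste greater than $m^{-1-\eta}$.*

**Proof.** Assume $\eta\le1$. Put $\varepsilon=m^{-1-\eta}$ and $t_0=\lceil2/\eta\rceil+1$. Consider such a pattern with waste at most $\varepsilon$, and take a binary cutting tree for it.

At each internal node, fix a child that attains the maximum. The sides of all bounding boxes then become linear forms in $l$ or in $h$. Each internal node leaves one rectangular hole, possibly degenerate. Two more holes complete the plate. The sides $X_j(l)$ and $Y_j(h)$ of the holes are affine forms with integer coefficients of absolute value at most $m^c$. At the actual sizes,

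$$0\le X_j,Y_j\le1,\qquad X_jY_j\le\varepsilon. \tag{15}$$

Suppose first that the pattern uses $t\le2t_0$ different pieces, with multiplicities $n_i\ge1$. The identity

$$\sum_jX_jY_j=1-\sum_in_il_ih_i$$

holds as an identity of polynomials. Its bilinear part has rank $t$. In this case put $r=t$.

Otherwise descend the tree, always entering a child with the most different pieces. We reach a node with $t$ different pieces, where $t_0\le t\le2t_0$. The holes and multiplicities within that node satisfy

$$\sum_jX_jY_j=x(l)\,y(h)-\sum_in_il_ih_i,$$

where $x,y$ are the sides of its box. This form has rank at least $t-1$. In this case put $r=t-1$.

In both cases, the Cauchy–Binet formula gives $r$ holes for which the linear parts of the $X_j$ are independent, and so are those of the $Y_j$.

Now fix the $t$ pieces and these $2r$ forms. Each of the two systems of $r$ forms can be completed by coordinate functions to a nonsingular integer matrix. Its values therefore have a joint density at most 1. Since lengths and heights are independent, (15) holds for these $r$ holes with probability at most

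$$\big(\varepsilon(1+\ln(1/\varepsilon))\big)^r=m^{-(1+\eta)r+o(1)}.$$

There are at most $m^t$ choices of pieces and $(2m^c+1)^{2r(t+1)}$ choices of forms. In both cases $t-(1+\eta)r\le-\eta$. The total probability is therefore at most

$$m^{-\eta+4ct_0(2t_0+1)+o(1)},$$

which tends to zero for small $c$. □

## 7. Conclusions

For uniform random pieces available once, we have found the asymptotic minimum waste for every fixed number $k\ge2$ of stages, and its order for guillotine and arbitrary patterns. The estimates behind the lower bounds also show that few partial patterns have small waste, which makes exact solution polynomial with high probability. With unlimited copies, strips waste very little, in agreement with the experiments of [10]. For real sizes, however, their frequent exact optimality does not persist as the list grows.

These results are asymptotic. The constructions use very thin pieces, and the constants should not be read as predictions for short lists.

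Two questions remain open. We have not shown that $mW_G$ and $mW$ converge, or whether their limits would differ. We have also not shown that $U_G\ge m^{-1-o(1)}$, which would require removing the restriction on copies from Theorem 4.

## References

[1] Ackerman, E., Barequet, G., and Pinter, R.Y., "A bijection between permutations and floorplans, and its applications", *Discrete Applied Mathematics* 154 (2006) 1674–1684.

[2] Bansal, N., Caprara, A., Jansen, K., Prädel, L., and Sviridenko, M., "A structural lemma in 2-dimensional packing, and its implications on approximability", in: *Proceedings of ISAAC 2009*, 77–86.

[3] Baxter-number enumeration of weak rectangulations, as presented in: Asinowski, A., Cardinal, J., Felsner, S., and Fusy, É., "Combinatorics of rectangulations: old and new bijections", *Combinatorial Theory* 5/1 (2025).

[4] Beier, R., and Vöcking, B., "Random knapsack in expected polynomial time", *Journal of Computer and System Sciences* 69 (2004) 306–329.

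[5] Brooks, R.L., Smith, C.A.B., Stone, A.H., and Tutte, W.T., "The dissection of rectangles into squares", *Duke Mathematical Journal* 7 (1940) 312–340.

[6] Coffman, E.G., Jr., and Shor, P.W., "Packings in two dimensions: Asymptotic average-case analysis of algorithms", *Algorithmica* 9 (1993) 253–277.

[7] Decreusefond, L., Schulte, M., and Thäle, C., "Functional Poisson approximation in Kantorovich–Rubinstein distance with applications to U-statistics and stochastic geometry", *Annals of Probability* 44 (2016) 2147–2197.

[8] Dehn, M., "Über die Zerlegung von Rechtecken in Rechtecke", *Mathematische Annalen* 57 (1903) 314–332.

[9] Faifman, D., Vernicos, C., and Walsh, C., "Volume growth of Funk geometry and the flags of polytopes", arXiv:2306.09268, 2023.

[10] Fayard, D., and Zissimopoulos, V., "An approximation algorithm for solving unconstrained two-dimensional knapsack problems", *European Journal of Operational Research* 84 (1995) 618–632.

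[11] Gilmore, P.C., and Gomory, R.E., "Multistage cutting stock problems of two and more dimensions", *Operations Research* 13 (1965) 94–120.

[12] Karp, R.M., Luby, M., and Marchetti-Spaccamela, A., "A probabilistic analysis of multidimensional bin packing problems", in: *Proceedings of STOC 1984*, 289–298.

[13] Khan, A., Maiti, A., Sharma, A., and Wiese, A., "On guillotine separable packings for the two-dimensional geometric knapsack problem", in: *Proceedings of SoCG 2021*; arXiv:2103.09735.

[14] Lueker, G.S., "Exponentially small bounds on the expected optimum of the partition and subset sum problems", *Random Structures and Algorithms* 12 (1998) 51–62.

[15] Silvanus, J., and Vygen, J., "Few sequence pairs suffice: Representing all rectangle placements", *SIAM Journal on Discrete Mathematics* 34 (2020) 2017–2032.

[16] Wang, P.Y., "Two algorithms for constrained two-dimensional cutting stock problems", *Operations Research* 31 (1983) 573–586.
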